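\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand*{\C}{\mathbb{C}}
\newcommand*{\Cp}{\overline{\mathbb{C}}_+}
\newcommand*{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of a Frequency Stability Certificate for Heterogeneous Power Systems with Line Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the small-signal frequency stability certificate of Saba and Gro\ss, with one necessary correction to its statement. The certificate concerns connected networks with a uniform positive $R/X$ ratio and proper real-rational bus dynamics. It combines a coherence condition near the origin with a bus-level half-plane condition on a contour. We show directly that these conditions leave no room for an unstable mode. Near the origin, a mode would violate two bounds on a single angle. Elsewhere, it would produce a scalar rational function that contradicts the open mapping theorem. The proof needs no Nyquist criterion, homotopy, resolvent estimate, or analysis of pole-zero cancellations, and it permits a weaker coherence inequality. The correction is that the synchronous dynamics must be averaged with weights given by the kernel of the normalized Laplacian. The unweighted average in the original statement is valid when all buses have equal weighted degree, or when the bus-level condition holds for arbitrarily small indentations of the contour. A three-bus example shows that it is not valid in general.
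\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ower} systems that mix synchronous machines with converters call for stability tests that can be run one bus at a time. Saba and Gro\ss~\cite[Thm.~1]{SG26} recently proposed a certificate of this kind that includes line dynamics and admits devices with a pole at the origin, such as synchronous condensers. It asks that the buses respond coherently on a small half-disk around the origin, and that their return differences share a half-plane at each point on the boundary of the remaining right half-plane. The subject of this work is why these two requirements imply internal stability.

Three techniques underlie results of this type. The first is positive realness. Pates and Mallada~\cite{PM19}, in a line of work that includes~\cite{LV06}, confine the eigenvalues of the loop to a convex hull and separate this hull from the critical point with a positive real multiplier. Because the multiplier is analytic, an inequality on the imaginary axis extends to the right half-plane. Line dynamics are added in~\cite{BG24}, and marginally stable buses are treated without line dynamics in~\cite{SG25}. The second technique is the generalized Nyquist criterion combined with a homotopy in the loop gain (see, e.g.,~\cite{HL26}), which allows the multiplier to be chosen separately at each frequency. The third is the resolvent estimate of Min, Pates, and Mallada~\cite[Lemma~1]{MPM25}, which compares the closed loop with the harmonic mean of the bus dynamics when the coupling is strong.

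The proof in~\cite{SG26} first reduces internal stability to the stability of one transfer matrix by examining pole-zero cancellations~\cite{SP05}. It then invokes~\cite{MPM25} near the origin, and the convex hull argument of~\cite{PM19} on the contour. To pass from the contour to its interior, it applies the maximum modulus principle to the closed-loop transfer matrix. This step presupposes that the matrix has no poles there. Since the separating angle need not come from an analytic multiplier, a further argument, such as the Nyquist homotopy, is needed to complete that route.

In this work, we replace all of these steps by an examination of one hypothetical unstable mode. Its bus powers supply fixed weights with which we add up the return differences of the individual buses. The sum is a scalar rational function that is real and nonpositive at the unstable pole, but never takes such a value on the contour. The open mapping theorem forbids this. Pairing a matrix function with a fixed eigenvector is a classical device, familiar from the numerical range of matrix polynomials~\cite{LR94}, and the quadratic inequality we use is the one behind the eigenvalue inclusion in~\cite{PM19}. The conditions themselves come from~\cite{SG26}, and the form of the coherence condition comes from~\cite{MPM25}. What we add is the argument that joins them.

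For connected networks with a uniform positive $R/X$ ratio and proper real-rational bus dynamics, our contributions are:
\begin{enumerate}
\item We prove the certificate, with the synchronous dynamics taken along the kernel of the normalized Laplacian, using only linear algebra and the open mapping theorem. The proof covers all closed-loop transfer matrices at once and needs weaker inequalities than those in~\cite{SG26}.
\item We show that this reading of the synchronous dynamics is a necessary correction. The proof in~\cite{SG26} takes the kernel to be spanned by the all-ones vector $\one$, and in that case our theorem contains the printed one. For unequal weighted degrees, the printed statement can fail, even if every bus is stable.
\item We show that the printed statement is nevertheless correct whenever its bus-level condition holds for arbitrarily small half-disks, which is how it is applied in~\cite[Sec.~IV-C]{SG26}.
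\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stability} proves the certificate and compares it with the original statement, and Sec.~\ref{sec:case} presents the counterexample. The two lemmas used in the main proof are proved in the appendix. Sections~\ref{sec:relation}, \ref{sec:application}, and~\ref{sec:case} are not needed for that proof.

\section{Power System Model}\label{sec:model}
We use the model of~\cite[Sec.~III]{SG26}. Throughout, $\Cp$ is the closed right half-plane, $\|\cdot\|$ is the Euclidean norm or the norm it induces, and $x^*$ is the conjugate transpose of $x$.

\subsection{Network and Bus Dynamics}
The Kron-reduced network is an undirected graph on $N\geq 2$ buses with edge weights $b_{nk}>0$ (the inverse per-unit inductances) and Laplacian $L$. Bus $n$ maps its power imbalance to its frequency through a transfer function $g_n(s)$.

\begin{assumption}[\textbf{Network}]\label{as:network}
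The graph is connected, and all lines have a common $R/X$ ratio $\rho>0$.
\end{assumption}

\begin{assumption}[\textbf{Buses}]\label{as:buses}
Each $g_n$ is proper and real-rational.
\end{assumption}

With nominal frequency $\omega_0>0$, the network maps bus frequencies to power injections through $f(s)L$, where
\begin{align*}
f(s)\coloneqq\frac{\mu(s)}{s},\qquad
\mu(s)\coloneqq\frac{\omega_0^2}{(s+\rho\omega_0)^2+\omega_0^2}.
\end{align*}
Note that $s/\mu(s)$ is a polynomial, that $f$ vanishes at infinity, and that the only pole of $f$ in $\Cp$ is the origin.

Let $\gamma_n\coloneqq2\sum_k b_{nk}$ and $\Gamma\coloneqq\diag\{\gamma_n\}$. The normalized model consists of $g_n'\coloneqq\gamma_ng_n$, $G'\coloneqq\diag\{g_n'\}$, and $L'\coloneqq\Gamma^{-1/2}L\Gamma^{-1/2}$. For any $\xi\in\C^N$, summing over the edges gives
\begin{align*}
\xi^*L\xi=\sum b_{nk}|\xi_n-\xi_k|^2
\leq\sum 2b_{nk}(|\xi_n|^2+|\xi_k|^2)=\xi^*\Gamma\xi .
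\end{align*}
Hence $L'$ is real symmetric with $0\preceq L'\preceq I$, as observed in~\cite[Lemma~1]{PM19}. By connectivity, its second-smallest eigenvalue $\lambda_2$ is positive, and its kernel is spanned by the unit vector
\begin{align}
v\coloneqq\Gamma^{1/2}\one\big/\|\Gamma^{1/2}\one\|.\label{eq:v}
\end{align}

\subsection{Closed-loop Model}
Let $X$ and $Y$ be the normalized bus frequencies and network power injections. With a power disturbance $U$ and a frequency disturbance $W$, the loop equations are
\begin{align}
X=G'(U-Y),\qquad Y=fL'(X+W).\label{eq:loop}
\end{align}
Because $I+fG'L'\to I$ as $|s|\to\infty$, these equations define a proper rational transfer matrix $T$ from $(U,W)$ to $(X,Y)$. The system is \emph{internally stable} if $T$ has no pole in $\Cp$. One block of $T$ is the map $H=(I+fG'L')^{-1}G'$ from power disturbance to frequency.

\section{Stability Analysis}\label{sec:stability}
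Section~\ref{sec:criteria} states the two conditions and proves that they imply internal stability. Section~\ref{sec:relation} compares them with the conditions printed in~\cite{SG26}, and Sec.~\ref{sec:application} treats the case of a vanishing half-disk.

\subsection{Stability Criteria}\label{sec:criteria}
For $\delta>0$, we split $\Cp$ into
\begin{align*}
S_\delta\coloneqq\{s\in\Cp:|s|<\delta\},\qquad
\Omega_\delta\coloneqq\Cp\setminus S_\delta .
\end{align*}
A mode at $s_0$ is a nonzero solution $(x,y)\in\C^N\times\C^N$ of the unforced loop equations at $s_0$. We write their network part as
\begin{align}
\frac{s_0}{\mu(s_0)}\,y=L'x,\qquad v^\top y=0,\label{eq:mode}
\end{align}
which is meaningful even at $s_0=0$. The second equation expresses power balance.

We begin with the slow region $S_\delta$. Let $D\coloneqq\diag\{1/g_n'\}$, and define the synchronous dynamics by
\begin{align}
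\bar g\coloneqq(v^\top Dv)^{-1}=\Big(\sum\nolimits_n v_n^2/g_n'\Big)^{-1}.\label{eq:gbar}
\end{align}

\begin{condition}[\textbf{Slow coherence}]\label{cond:slow}
There are $M_1,M_2>0$ such that, for all $s\in S_\delta$,
\begin{align*}
|\bar g(s)|\leq M_1,\quad
\max_n\Big|\frac{1}{g_n'(s)}\Big|\leq M_2,\quad
\Big|\frac{s}{\mu(s)}\Big|<\frac{\lambda_2}{M_1M_2^2}.
\end{align*}
\end{condition}

\begin{lemma}\label{lem:slow}
Let Condition~\ref{cond:slow} hold and let $s_0\in S_\delta$. If $(x,y)$ satisfies~\eqref{eq:mode} and $y=-D(s_0)x$, then $x=y=0$.
\end{lemma}

The proof, given in the appendix, looks at the angle between $x$ and the synchronous direction $v$. Strong coupling forces this angle to be small. Power balance forces it to be large, since the buses cannot move almost in unison without drawing net power.

We now turn to the fast region $\Omega_\delta$.

\begin{condition}[\textbf{Common half-plane}]\label{cond:fast}
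No $g_n'$ has a pole in $\Omega_\delta$. Moreover, for each $s$ on the boundary $\partial\Omega_\delta$, there is an angle $\phi\in(-\pi/2,\pi/2)$ such that
\begin{align}
\Re\big\{e^{j\phi}\big(1+f(s)g_n'(s)\big)\big\}>0\quad\text{for all } n.\label{eq:halfplane}
\end{align}
\end{condition}

\begin{lemma}\label{lem:fast}
Let Condition~\ref{cond:fast} hold and let $s_0\in\Omega_\delta$. If $(x,y)$ satisfies~\eqref{eq:mode} and $x=-G'(s_0)y$, then $x=y=0$.
\end{lemma}

The proof, also in the appendix, considers the scalar function $\sum_n|y_n|^2(1+fg_n')$ with $y$ held fixed. A mode makes this function real and nonpositive at $s_0$. Its smallest real value on $\Omega_\delta$ must then be attained on the boundary, where~\eqref{eq:halfplane} excludes it. The dependence of $\phi$ on $s$ plays no role. The two lemmas give the main result.

\begin{theorem}[\textbf{Frequency stability}]\label{thm:main}
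Under Assumptions~\ref{as:network} and~\ref{as:buses}, if Conditions~\ref{cond:slow} and~\ref{cond:fast} hold for some common $\delta>0$, then the system~\eqref{eq:loop} is internally stable.
\end{theorem}

\begin{proof}
Suppose that $T$ has a pole of order $m\geq1$ at $s_0\in\Cp$. Then there is a constant input $(U,W)$ whose response $(X,Y)$ satisfies
\begin{align*}
(x,y)\coloneqq\lim_{s\to s_0}(s-s_0)^m\big(X(s),Y(s)\big)\neq0 .
\end{align*}
By~\eqref{eq:loop} and $v^\top L'=0$, we have the rational identities
\begin{align*}
(s/\mu)Y&=L'(X+W), & v^\top Y&=0,\\
DX&=U-Y, & X&=G'(U-Y).
\end{align*}
Multiply them by $(s-s_0)^m$ and let $s\to s_0$, so that the inputs drop out. The first row gives~\eqref{eq:mode}. If $s_0\in S_\delta$, then $D$ is finite at $s_0$, and the second row gives $y=-D(s_0)x$. If $s_0\in\Omega_\delta$, then $G'$ is finite at $s_0$, and it gives $x=-G'(s_0)y$. By Lemma~\ref{lem:slow} or Lemma~\ref{lem:fast}, $x=y=0$, a contradiction.
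\end{proof}

\subsection{Understanding the Original Conditions}\label{sec:relation}
The hypotheses of~\cite[Thm.~1]{SG26} are printed in terms of the unweighted average
\begin{align*}
\bar g_{\mathrm u}\coloneqq\Big(\frac1N\sum\nolimits_n1/g_n'\Big)^{-1}.
\end{align*}
Besides Assumptions~\ref{as:network} and~\ref{as:buses}, they are the following.
\begin{enumerate}
\item[(P1)] $|\bar g_{\mathrm u}|\leq M_1$ on $\Cp$. On $S_\delta$, $\max_n|1/g_n'|\leq M_2$ and $|s/\mu(s)|<\lambda_2/(M_2+M_1M_2^2)$.
\item[(P2)] Condition~\ref{cond:fast} holds with $\phi=\pi/2-\alpha(s)$, where $\alpha(s)\in(0,\pi/2]$.
\end{enumerate}

Clearly (P2) implies Condition~\ref{cond:fast}. This remains true if (P2) is imposed only for $\Im s\geq0$, since conjugating~\eqref{eq:halfplane} gives the inequality at $\bar s$ with the angle $-\phi$. Likewise, (P1) with $\bar g$ in place of $\bar g_{\mathrm u}$ implies Condition~\ref{cond:slow}, which drops the term $M_2$ from the denominator and bounds $\bar g$ only on $S_\delta$.

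The only remaining difference is the average. The proof in~\cite{SG26} takes $\ker L'$ to be spanned by $\one$, as does the estimate it quotes from~\cite{MPM25}. In that case $v_n^2=1/N$ and $\bar g=\bar g_{\mathrm u}$, so Theorem~\ref{thm:main} contains the printed theorem. By~\eqref{eq:v}, however, this is the kernel only when all $\gamma_n$ are equal. In general,
\begin{align*}
\bar g=\Big(\sum\nolimits_n\gamma_n\Big)\Big(\sum\nolimits_n1/g_n\Big)^{-1},
\end{align*}
so it is the physical dynamics $g_n$, and not the normalized dynamics $g_n'$, that should be averaged with equal weights. With this correction, Theorem~\ref{thm:main} gives the certificate on every connected network. Section~\ref{sec:case} shows that the correction cannot be omitted.

\subsection{Application of the Criteria}\label{sec:application}
The procedure in~\cite[Sec.~IV-C]{SG26} verifies the bus-level condition for all sufficiently small $\delta$. In that situation, the choice of weights does not matter.

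\begin{corollary}\label{cor:small}
Under Assumptions~\ref{as:network} and~\ref{as:buses}, suppose that Condition~\ref{cond:fast} holds for arbitrarily small $\delta>0$, that no $g_n$ vanishes at the origin, and that some $g_n$ has no pole at the origin. Then the system~\eqref{eq:loop} is internally stable.
\end{corollary}

\begin{proof}
At the real boundary point $s=\delta$, inequality~\eqref{eq:halfplane} reads $g_n'(\delta)>-\delta/\mu(\delta)$. Letting $\delta\to0$ shows that $g_n'(0)>0$ whenever $g_n'(0)$ is finite. The entries of $D(0)$ are therefore finite, nonnegative, and not all zero, so $v^\top D(0)v>0$. By continuity, $\bar g$ and $D$ are bounded near the origin. Hence Condition~\ref{cond:slow} holds for all small $\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

Both requirements at the origin follow from (P1). Thus the printed theorem, with $\bar g_{\mathrm u}$, is valid whenever (P2) holds for arbitrarily small $\delta$.

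\section{Case Study: Three-Bus Network}\label{sec:case}
For a fixed $\delta$ and unequal $\gamma_n$, the unweighted average can miss an unstable synchronous mode.

\begin{proposition}\label{prop:counter}
There is a three-bus system with stable bus dynamics that satisfies Assumptions~\ref{as:network} and~\ref{as:buses}, (P1), and (P2), and for which $H$ has a pole with positive real part.
\end{proposition}

\begin{proof}
Take the path $1$--$2$--$3$ with unit weights and $\omega_0=\rho=1$. Then $(\gamma_1,\gamma_2,\gamma_3)=(2,4,2)$, and $L'$ is tridiagonal with $1/2$ on the diagonal and $-1/\sqrt8$ next to it. Let
\begin{align*}
p(z)&=z^3+10z^2+10z+91,\\
q(z)&=z^3+4z^2+4z+8 .
\end{align*}
By the Routh criterion, $p$, $q$, and $p+2q=3z^3+18z^2+18z+107$ are Hurwitz, while $p+q=2z^3+14z^2+14z+99$ has two roots with positive real part. (The relevant comparisons are $100>91$, $16>8$, $324>321$, and $196<198$.) For $\epsilon>0$, set $z=s/\epsilon$ and
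\begin{align*}
g_1'=g_3'=1,\qquad g_2'(s)=q(z)/p(z).
\end{align*}

The functions $\bar g_{\mathrm u}=3q/(p+2q)$ and $1/g_2'=p/q$ are bounded on $\Cp$ by constants that do not depend on $\epsilon$. We can therefore fix $\delta>0$ such that (P1) holds for every $\epsilon$. Next,
\begin{align*}
f(s)=\frac1{2s}-\frac{1+j}{4(s+1+j)}-\frac{1-j}{4(s+1-j)},
\end{align*}
so $\Re(1+f)\geq1-1/\sqrt2>0$ on $\Omega_\delta$. On this set $f$ is bounded, and $g_2'\to1$ uniformly as $\epsilon\to0$. Hence (P2) holds with $\alpha\equiv\pi/2$ for all small $\epsilon$.

On the other hand, direct expansion gives
\begin{align*}
\det(I+fG'L')=\big(1+\tfrac12f\big)\big(1+\tfrac12f(1+g_2')\big).
\end{align*}
For $\Re z>0$, the second factor vanishes exactly when
\begin{align*}
p(z)+q(z)+2\epsilon z(\epsilon^2z^2+2\epsilon z+2)\,p(z)=0 .
\end{align*}
For small $\epsilon$, Rouch\'e's theorem gives a solution with $\Re z>0$ near a root of $p+q$. At $s=\epsilon z$, the function $f$ is finite, $G'$ is finite and invertible, and $I+fG'L'$ is singular. Thus $H$ has a pole there.
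\end{proof}

The weighted average detects this instability. Here $\bar g=2q/(p+q)$ has poles in $S_\delta$ for small $\epsilon$, so Condition~\ref{cond:slow} fails.

\section{Conclusion}
For connected networks with a uniform positive $R/X$ ratio and proper real-rational bus dynamics, the certificate of~\cite{SG26} follows from two short arguments about a single mode, provided that the synchronous dynamics are weighted as in~\eqref{eq:gbar}. The unweighted version holds for equal weighted degrees or arbitrarily small $\delta$, and can fail otherwise. We have not revisited the damper winding model or the controller tuning in~\cite{SG26}. The proof relies on the lines sharing one scalar transfer function, so heterogeneous $R/X$ ratios remain outside its scope.

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Write $D$ for $D(s_0)$, so that $\|D\|\leq M_2$ and $|v^\top Dv|\geq1/M_1$. If $x=0$, then $y=0$. Otherwise, scale the pair so that $\|x\|=1$, and let
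\begin{align*}
\sigma\coloneqq\sqrt{1-|v^\top x|^2}=\|v-(x^*v)x\|=\|x-(v^\top x)v\| .
\end{align*}
Since $v^\top Dx=-v^\top y=0$,
\begin{align*}
1/M_1\leq|v^\top Dv|=\big|v^\top D\big(v-(x^*v)x\big)\big|\leq M_2\sigma .
\end{align*}
Since $v$ spans the kernel of $L'$,
\begin{align*}
\lambda_2\sigma\leq\|L'x\|=\Big|\frac{s_0}{\mu(s_0)}\Big|\,\|Dx\|\leq\Big|\frac{s_0}{\mu(s_0)}\Big|\,M_2 .
\end{align*}
Together these give $\lambda_2\leq M_1M_2^2\,|s_0/\mu(s_0)|$, which contradicts Condition~\ref{cond:slow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
If $y=0$, then $x=0$. Otherwise, consider the rational function
\begin{align*}
F(s)\coloneqq\sum\nolimits_n|y_n|^2\big(1+f(s)g_n'(s)\big).
\end{align*}
It has no pole in $\Omega_\delta$ and tends to $\|y\|^2>0$ at infinity. Using $G'(s_0)y=-x$, $y=f(s_0)L'x$, and $0\preceq L'\preceq I$, we obtain
\begin{align*}
F(s_0)&=\|y\|^2-f(s_0)\,y^*x\\
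&=|f(s_0)|^2\big(\|L'x\|^2-x^*L'x\big)\leq0 .
\end{align*}
Hence $F$ is not constant, and the set
\begin{align*}
Z\coloneqq\{s\in\Omega_\delta: F(s)\in(-\infty,0]\}
\end{align*}
is nonempty, closed, and bounded. Let $s_1$ minimize $F$ over $Z$.

If $s_1\in\partial\Omega_\delta$, then summing~\eqref{eq:halfplane} with the weights $|y_n|^2$ gives $F(s_1)\cos\phi>0$, which is impossible because $F(s_1)\leq0<\cos\phi$. So $s_1$ is interior to $\Omega_\delta$. By the open mapping theorem, a nonconstant analytic function maps every neighborhood of $s_1$ onto a neighborhood of $F(s_1)$. Therefore $F$ takes a real value below $F(s_1)$ in $\Omega_\delta$, which contradicts the choice of $s_1$.
\end{proof}

\end{document}
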